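\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pb}{{\sf P}}
\newcommand{\hP}{\widehat{\sf P}}
\newcommand{\Ex}{{\sf E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
{\Large {\bf A short proof of the central limit theorem\\[1mm] for the MDR-method}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method looks for the factors which govern a binary response,
such as the presence of a disease, by comparing cross-validated
prediction errors. A.Bulinski proved that regularized estimates of
these errors are jointly asymptotically normal. We give a short proof
of this result under the same hypotheses. It rests on one identity for
conditional frequencies, applied first to the training samples and then
to the test samples. The only tools are the Chebyshev inequality, the
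Slutsky lemma and a single application of the classical CLT. The
multidimensional and self-normalized versions follow at once.

\vskip1cm
\section{Introduction}

In a genetic association study many factors are recorded for each
individual, although the state of health is expected to depend on few
of them. The {\it multifactor dimensionality reduction} (MDR) method of
Ritchie et al. \cite{Ritch} assesses a collection of factors by
labelling each combination of their values as high or low risk and
cross-validating the resulting prediction. To compare collections one
needs to know how the estimated errors fluctuate.

Bulinski \cite[Theorems 2 and 3]{B} raised the threshold of the
prediction rule by a small amount $\varepsilon_N$ and obtained a central
limit theorem (CLT) for the estimated errors. His proof splits the
deviation into three parts, due to the estimated rule, the estimated
penalty and the sampling of the losses. It uses the strong law for
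arrays, the Hoeffding inequality and a series of auxiliary CLTs for
arrays. Much of it is devoted to {\it ties}, the points where the
conditional risk equals the threshold. Bulinski and Rakitko extended the
result to nonbinary responses, using either joint asymptotic normality
involving the penalty estimates or a CLT for exchangeable arrays; see
\cite[Section 4]{BR} and the references there. General CLTs for
cross-validation, obtained by approximation with a sum of independent
terms, can be found in \cite{BBJM} and \cite{DL}; for the area under the
ROC curve see \cite{LPL}. To apply the results of \cite{BBJM} here one
would still have to check a stability condition, remove the weights
computed from the test sample and replace a random centering by a
constant.

The aim of this note is a direct proof, based on two observations.
First, the estimated penalty need not be studied separately: together
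with the error count it forms a conditional frequency, and the
prediction rule is also built from conditional frequencies. One lemma
therefore handles both. Second, a single inequality shows that, with
probability tending to one, all the trained rules {\it coincide} with
their target, at ties and elsewhere. No contribution of the ties is then
left to estimate.

The ingredients are known. Our lemma is the usual linearization of a
ratio estimate (see \cite[Chapter 6]{C}). Replacing a consistently
selected object by its limit is standard in model selection (see
\cite{P}). Pointwise convergence of the trained rules, and the reduction
to a fixed rule, appear with longer proofs in \cite{B}. What we add is
the arrangement which makes the rest of that argument unnecessary. No
result of the works just cited is used below.

\section{Auxiliary results}

We keep the setting of \cite{B}. The vector of factors
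$X=(X_1,\ldots,X_n)$ has values in $\mathbb{X}=\{0,1,\ldots,q\}^n$, the
response $Y$ has values in $\{-1,1\}$, and $0<\Pb(Y=1)<1$. Put
$M=\{x\in\mathbb{X}:\Pb(X=x)>0\}$. Sums over $y$ always run over
$\{-1,1\}$. With the penalty $\psi(y)=1/\Pb(Y=y)$ of Velez et al.
\cite{VWM}, the prediction error of $f:\mathbb{X}\to\{-1,1\}$ is
\begin{equation}\label{err}
Err(f):=\Ex|Y-f(X)|\psi(Y)=2\sum_y\Pb(f(X)\neq y\,|\,Y=y).
\end{equation}

The sample $\xi_N$ consists of independent copies $(X^j,Y^j)$,
$j=1,\ldots,N$, of $(X,Y)$. For an event or a random variable defined
through $(X,Y)$, the superscript $j$ marks its copy defined through
$(X^j,Y^j)$. Given $W\subset\{1,\ldots,N\}$, denote the corresponding
subsample by $\xi_N(W)$ and its conditional frequencies by
$$
\hP_W(A|B):=\frac{\sum_{j\in W}\I\{A^j\cap B^j\}}{\sum_{j\in W}\I\{B^j\}},
\qquad \hP_W(A):=\hP_W(A|\Omega),\qquad 0/0:=0.
$$

For $\alpha=\{m_1,\ldots,m_r\}\subset\{1,\ldots,n\}$ write
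$x_\alpha=(x_{m_1},\ldots,x_{m_r})$. For $x\in M$ let
\begin{align*}
D(x)&:=\Pb(Y=1\,|\,X_\alpha=x_\alpha)-\Pb(Y=1),\\
\widehat{D}_W(x)&:=\hP_W(Y=1\,|\,X_\alpha=x_\alpha)-\hP_W(Y=1).
\end{align*}
Take non-random numbers $\varepsilon_N>0$. The target rule and its
{\it regularized} estimate have values in $\{-1,1\}$ and are specified by
\begin{align*}
f^\alpha(x)=1&\iff x\in M\;\mbox{ and }\;D(x)>0,\\
\widehat{f}^{\alpha}_{PA,\varepsilon}(x,\xi_N(W))=1&\iff
x\in M\;\mbox{ and }\;\widehat{D}_W(x)>\varepsilon_N.
\end{align*}
Thus the threshold $\Pb(Y=1)$ is estimated by its frequency, as in the
proof given in \cite{B}. Other estimates are treated in Remark 2.

Fix an integer $K>1$. For $N\geq K$ cut $\{1,\ldots,N\}$ into
consecutive blocks $S_k=S_k(N)$, $k=1,\ldots,K$, the first $K-1$ of
which have $\lfloor N/K\rfloor$ elements. Then $\sharp S_k/N\to1/K$ for
each $k$, where $\sharp$ denotes cardinality. A prediction algorithm
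$f_{PA}$ trained on the complement $\overline{S_k}$ gives the rule
$f_{N,k}(x):=f_{PA}(x,\xi_N(\overline{S_k}))$. The {\it estimated
prediction error} is
$$
\widehat{E}rr_K(f_{PA},\xi_N):=\frac2K\sum_{k=1}^K\sum_y
\frac{\widehat\psi_{N,k}(y)}{\sharp S_k}
\sum_{j\in S_k}\I\{Y^j=y,\;f_{N,k}(X^j)\neq y\},
$$
where $\widehat\psi_{N,k}(y)=1/\hP_{S_k}(Y=y)$ if the response $y$ occurs
in the block $S_k$, and $\widehat\psi_{N,k}(y)=0$ otherwise. In the first
case $\widehat\psi_{N,k}(y)/\sharp S_k=1/\sum_{j\in S_k}\I\{Y^j=y\}$, and
in the second the inner sum vanishes. Hence
\begin{equation}\label{cv}
\widehat{E}rr_K(f_{PA},\xi_N)=\frac2K\sum_{k=1}^K\sum_y
\hP_{S_k}(f_{N,k}(X)\neq y\,|\,Y=y).
\end{equation}

All limits are taken as $N\to\infty$. The symbols $o_P(1)$ and $O_P(1)$
denote sequences which tend to zero in probability and are bounded in
probability, respectively.

\begin{lemma}\label{L}
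Let $A$ and $B$ be events defined through $(X,Y)$, with $\Pb(B)>0$, and
put
$$
h:=\frac{\I\{B\}}{\Pb(B)}\bigl(\I\{A\}-\Pb(A|B)\bigr).
$$
If non-random sets $W_N\subset\{1,\ldots,N\}$ satisfy
$\sharp W_N/N\to\lambda>0$, then
$$
\sqrt N\bigl(\hP_{W_N}(A|B)-\Pb(A|B)\bigr)
=\frac{1}{\lambda\sqrt N}\sum_{j\in W_N}h^j+o_P(1)=O_P(1).
$$
\end{lemma}

{\bf Proof.} Let $\nu_N=\sum_{j\in W_N}\I\{B^j\}$. When $\nu_N>0$, the
definitions give the identity
$$
\sqrt N\bigl(\hP_{W_N}(A|B)-\Pb(A|B)\bigr)
=\frac{N\Pb(B)}{\nu_N}\cdot\Bigl(\frac1{\sqrt N}\sum_{j\in W_N}h^j\Bigr).
$$
The mean of $\nu_N/N$ tends to $\lambda\Pb(B)>0$ and its variance is at
most $1/N$. By the Chebyshev inequality, $\Pb(\nu_N>0)\to1$ and the first
factor is $1/\lambda+o_P(1)$. Since $\Ex h=0$, the second factor has
second moment at most $\Ex h^2<\infty$, so it is $O_P(1)$. $\square$

\section{Main results and proofs}

Degenerate normal laws are allowed in both theorems below.

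\begin{theorem}[{\rm\cite[Theorem 2]{B}}]\label{T1}
Suppose that $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. Fix
$K>1$ and $\alpha\subset\{1,\ldots,n\}$, and let $f=f^\alpha$,
$f_{PA}=\widehat{f}^{\alpha}_{PA,\varepsilon}$. Then
$$
\sqrt N\bigl(\widehat{E}rr_K(f_{PA},\xi_N)-Err(f)\bigr)
\stackrel{law}\longrightarrow N(0,\sigma^2),
$$
where $\sigma^2=var\,V$ and
\begin{equation}\label{V}
V=V(\alpha):=2\sum_y\frac{\I\{Y=y\}}{\Pb(Y=y)}
\bigl(\I\{f(X)\neq y\}-\Pb(f(X)\neq y\,|\,Y=y)\bigr).
\end{equation}
\end{theorem}

{\bf Proof.} {\it Training samples.} Apply Lemma \ref{L} with
$W_N=\overline{S_k}$, $\lambda=1-1/K$ and $A=\{Y=1\}$, taking
$B=\{X_\alpha=x_\alpha\}$, $x\in M$, and also $B=\Omega$. As there are
finitely many pairs $(k,x)$, the variable
$$
\Delta_N:=\max_{1\leq k\leq K}\,\max_{x\in M}
\bigl|\widehat{D}_{\overline{S_k}}(x)-D(x)\bigr|
$$
satisfies $\sqrt N\Delta_N=O_P(1)$. Hence
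$\Pb(\Delta_N<\varepsilon_N)\to1$. Let $N$ be so large that every positive
value of $D$ exceeds $2\varepsilon_N$. If $\Delta_N<\varepsilon_N$, then
for all $k$ and $x\in M$
$$
D(x)\leq0\;\Longrightarrow\;\widehat{D}_{\overline{S_k}}(x)<\varepsilon_N,
\qquad
D(x)>0\;\Longrightarrow\;\widehat{D}_{\overline{S_k}}(x)>\varepsilon_N,
$$
that is, $f_{N,k}(x)=f(x)$. Outside $M$ both rules equal $-1$. Therefore
\begin{equation}\label{same}
\Pb(f_{N,1}=\ldots=f_{N,K}=f)\to1.
\end{equation}

{\it Test samples.} By \eqref{same}, replacing every $f_{N,k}$ by $f$
changes \eqref{cv} only on an event whose probability tends to zero.
Make this replacement, subtract \eqref{err}, and apply Lemma \ref{L} with
$W_N=S_k$, $\lambda=1/K$, $A=\{f(X)\neq y\}$ and $B=\{Y=y\}$. The
corresponding variables $h=h_y$ satisfy $2\sum_yh_y=V$, so
\begin{align}
\sqrt N\bigl(\widehat{E}rr_K(f_{PA},\xi_N)-Err(f)\bigr)
&=\frac2K\sum_{k=1}^K\sum_y\frac{K}{\sqrt N}\sum_{j\in S_k}h_y^j+o_P(1)
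\nonumber\\
&=\frac1{\sqrt N}\sum_{j=1}^NV^j+o_P(1).\label{lin}
\end{align}
The variables $V^1,V^2,\ldots$ are i.i.d., bounded and centered. The
classical CLT and the Slutsky lemma finish the proof. $\square$

\vskip0.2cm
{\bf Remark 1.} Nothing was assumed about $\alpha$ or about the ties,
i.e. the points with $D(x)=0$. The treatment of ties in \cite{B} uses the
relation $\Ex R_j(x)=0$, in the notation of that paper, which means
$\Pb(X=x|Y=1)=\Pb(X=x|Y=-1)$. This can fail when $\alpha$ omits a relevant
factor: take $X_1,X_2$ independent and uniform on $\{0,1\}$, $Y=2X_2-1$
and $\alpha=\{1\}$. In view of \eqref{same} no such relation is needed.

\vskip0.2cm
{\bf Remark 2.} The proof is unchanged if $\hP_W(Y=1)$ in the definition
of $\widehat{D}_W$ is replaced by any estimate $\widehat\gamma_W$ such that
$(\widehat\gamma_{\overline{S_k}}-\Pb(Y=1))/\varepsilon_N=o_P(1)$ for each
$k$, since one still has $\Pb(\Delta_N<\varepsilon_N)\to1$. In \cite{B}
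the estimate $\widehat\gamma_W$ is first introduced as strongly
consistent, and is then taken to be the frequency in the proof (formula
(30) there).

Strong consistency alone would not suffice. Let $n=1$, $q=2$,
$\alpha=\{1\}$ and $p=\Pb(Y=1)\neq1/2$. Let $X$ be uniform on $\{1,2\}$
given $Y=1$, and uniform on $\{0,1\}$ given $Y=-1$. Then
$D(0)<0=D(1)<D(2)$, so $f=1$ only at $x=2$. Take $\varepsilon_N=N^{-1/3}$
and $\widehat\gamma_W=\hP_W(Y=1)-(\sharp W)^{-1/4}$. The subtracted term
tends to zero but dominates both $\varepsilon_N$ and $N^{-1/2}$. By Lemma
\ref{L}, with probability tending to one all $f_{N,k}$ equal the rule $g$
which is $1$ exactly on $\{1,2\}$. Now $Err(g)=Err(f)=1$, and the second
half of the proof, applied to $g$, gives the limit variance $1/(1-p)$,
whereas $\sigma^2=1/p$.

\vskip0.2cm
Since \eqref{lin} is an expansion in probability, it also gives the joint
limit law for several collections of factors.

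\begin{theorem}[{\rm\cite[Theorem 3]{B}}]\label{T2}
Let $\varepsilon_N$ and $K$ be as in Theorem \ref{T1}. For subsets
$\alpha(1),\ldots,\alpha(s)$ of $\{1,\ldots,n\}$, let $Z_N$ be the column
vector with components
$$
Z_N^{(i)}=\widehat{E}rr_K(\widehat{f}^{\alpha(i)}_{PA,\varepsilon},\xi_N)
-Err(f^{\alpha(i)}),\qquad i=1,\ldots,s.
$$
Then $\sqrt N Z_N\stackrel{law}\longrightarrow N(0,C)$, where $C$ has
entries $c_{i,l}=cov(V(\alpha(i)),V(\alpha(l)))$.
\end{theorem}

{\bf Proof.} Write \eqref{lin} for each component and apply the classical
CLT to the i.i.d. bounded centered vectors
$(V^j(\alpha(1)),\ldots,V^j(\alpha(s)))^\top$. $\square$

\vskip0.2cm
Finally we obtain the self-normalized form. With
$G_i=\{f^{\alpha(i)}(X)\neq Y\}$, formula \eqref{V} yields
$$
c_{i,l}=4\sum_y\frac{\Pb(G_i\cap G_l\,|\,Y=y)
-\Pb(G_i\,|\,Y=y)\,\Pb(G_l\,|\,Y=y)}{\Pb(Y=y)}.
$$
Define $\widehat{C}_N$ by substituting $\hP_{\{1,\ldots,N\}}$ for $\Pb$
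and $\widehat{f}^{\alpha(i)}_{PA,\varepsilon}(\cdot,\xi_N(\overline{S_1}))$
for each $f^{\alpha(i)}$. By \eqref{same} and Lemma \ref{L},
$\widehat{C}_N\to C$ in probability. If $C$ is nondegenerate, then
$\widehat{C}_N$ is positive definite with probability tending to one, and
the Slutsky lemma gives
$$
\sqrt N\,\widehat{C}_N^{-1/2}Z_N\stackrel{law}\longrightarrow N(0,I_s),
$$
$I_s$ being the $s\times s$ identity matrix. The case $s=1$ is the
self-normalized version of Theorem \ref{T1}.

\end{document}
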